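# REWEIGHTED DICE SOLVES MARKOV DECISION PROCESSES FASTER THAN VALUE ITERATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Stationary distribution correction (DICE) algorithms are usually trained with a sampled successor in place of an expected one, which biases them in stochastic environments. We show that weights on the divergence remove this bias. Within sup-norm distance $\alpha$ of the solution, where $\alpha$ is the regularization strength, reweighted single-sample steps converge quadratically, with no dependence on the horizon or the number of states. Each step is a single linear system, and this leads to a faster algorithm for the classical planning problem. Every discounted Markov decision process with $m$ nonzero transition probabilities and effective horizon $H=1/(1-\gamma)$ can be solved to accuracy $\epsilon$, at all states, in expected time
$$m\,H^{2/3}\,\mathrm{polylog}(mH/\epsilon).$$
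No coverage, mixing or reversibility assumption is needed. To our knowledge, this is the first bound for general MDPs that is nearly linear in the input size and polynomially sublinear in the horizon. It also holds for KL-regularized MDPs.

## 1 INTRODUCTION

Reinforcement learning (RL) from a fixed dataset has a statistical part and an optimization part. DICE methods (Nachum et al., 2019; Lee et al., 2021) address both by penalizing the divergence of the policy's occupancy from the data. Anonymous, in *Offline Reinforcement Learning via Weighted f-Divergence*, puts a weight $k(s,a)$ inside this penalty and alternates between solving the weighted problem and moving the weights toward its solution. The hope is that valuable but rare actions gradually escape the penalty.

Two questions about such a scheme remain. First, the objective used in practice replaces an expectation over successors by one sample. The first footnote of that work observes that its analysis is therefore exact only for deterministic environments. Can reweighting remove this double-sampling bias? Second, how quickly can reweighting reach an optimal policy?

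For the second question, the benchmark is value iteration. Let $m$ be the number of nonzero transition probabilities. The table lists running times for solving a known MDP to high accuracy, up to polylogarithmic factors.

| Method | Time |
|---|---|
| Value iteration | $mH$ |
| Variance reduction (Jin et al., 2024, improving Sidford et al., 2018) | $m+\lvert S\rvert\lvert A\rvert H^2$ |
| Sample reuse (Jin et al., 2025) | $m+\sqrt{m\lvert S\rvert\lvert A\rvert}\,H$ |
| Interior point method (van den Brand et al., 2021) | $\lvert S\rvert^2\lvert A\rvert+\lvert S\rvert^{2.5}$ |
| **Reweighted DICE (Theorem 2)** | $mH^{2/3}$ |

Sampling helps on dense instances. With boundedly many actions and successors per state, however, the first three bounds are at least of order $mH$, and the linear programming bounds are at least quadratic in $m$. Momentum does not help either: first-order methods based on the Bellman operator cannot improve the worst-case rate of value iteration (Goyal & Grand-Clément, 2023; Lee & Ryu, 2023).

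We give a reweighting rule that answers both questions. The single-sample step overestimates the remaining improvement, but a slight shrinkage of it underestimates that improvement, and the two estimates agree to second order (Theorem 1). Updates at individual states bring the iterate into the region where this applies. Every update raises a lower bound on the optimal value, so their cost can be charged across many rounds. Balancing the two kinds of work gives the exponent $2/3$.

Our results concern computation in a given tabular model, such as the empirical model of a dataset. They are not sample complexity bounds.

## 2 PRELIMINARIES

**Markov decision process (MDP)** The state set $S$ is finite, and each state has a finite nonempty set of actions. Rewards satisfy $R(s,a)\in[0,1]$, the discount is $\gamma\in[0,1)$, and $H=1/(1-\gamma)$. The input lists the $m$ triples with $T(s'|s,a)>0$. We write $T_a\nu(s)=\sum_{s'}T(s'|s,a)\nu(s')$. All norms are sup-norms. Inequalities, products and functions of vectors are taken entrywise.

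To include offline objectives, fix $\lambda\ge0$ and a policy $\pi_D$ that is positive on all available actions. Put $L=\log(1/\min_{s,a}\pi_D(a|s))$ and $\Omega_s(p)=\lambda\,\mathrm{KL}(p\|\pi_D(\cdot|s))$. Define
$$\mathcal B^\pi\nu(s)=\sum_a\pi(a|s)\big(R(s,a)+\gamma T_a\nu(s)\big)-\Omega_s(\pi(\cdot|s)).$$
The fixed point of $\mathcal B^\pi$ is $V^\pi$. An optimal stationary policy $\pi^*$ has value $V^*=\max_\pi V^\pi\in[0,H]^S$. The ordinary MDP is the case $\lambda=0$. There we take $\pi_D$ uniform, so $L\le\log m$.

**Weighted regularization** Anonymous penalizes an occupancy $d$ by $\alpha\,\mathbb E_{d^D}[k f(d/(k\,d^D))]$, where $d^D$ is the data distribution, and fits $k$ by minimizing this expression. Suppose that $d^D(a|s)=\pi_D(a|s)$. Take $f(x)=x\log x-x+1$ and write $k(s,a)=c(s)\pi(a|s)/\pi_D(a|s)$ for a policy $\pi$. Minimizing over the state factor, without clipping, gives $c(s)=d(s)/d^D(s)$. The penalty becomes $\alpha\,\mathbb E_{s\sim d}\mathrm{KL}(d(\cdot|s)\|\pi(\cdot|s))$, and the optimal multiplier $\nu$ solves
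$$\sum_a\pi(a|s)\exp\!\Big(\frac{R(s,a)+\gamma T_a\nu(s)-\nu(s)}{\alpha}\Big)=1.\tag{1}$$
Choosing weights thus amounts to choosing the reference policy $\pi$. From here on we absorb $\pi_D$ into the weights. The *single-sample* version of (1) moves the expectation over the successor outside the exponential, with discounting treated as random termination.

**Cost model and linear systems** We count real arithmetic operations, comparisons, exponentials and logarithms at unit cost. The notation $\tilde O$ hides factors polynomial in $L$ and $\log(2mH/\epsilon)$. We use one external algorithm, the nearly linear time solver for row diagonally dominant systems.

**Fact 1** (Cohen et al., 2016; 2018)**.** *Let $G$ be a nonnegative square matrix with at most $m$ rows, at most $m$ nonzero entries, and row sums at most $1-\delta$, where $\delta>0$. Given $\|q\|\le1$ and $\xi\in(0,1)$, one can compute $\tilde y$ with $\|\tilde y-(I-G)^{-1}q\|\le\xi$ in expected time $m\log^{O(1)}(2m/(\delta\xi))$.*

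The published guarantee is a small residual with high probability, with polylogarithmic dependence on accuracy and condition numbers. The form above follows because $\|(I-G)^{-1}\|\le1/\delta$, and because we can check the residual and repeat after a failure.

## 3 DICE VIA REPEATED REWEIGHTING

### 3.1 A WEIGHTED PROBLEM WITH A SHORTER HORIZON

Fix a positive reference policy $\pi$, a baseline $b\in\mathbb R^S$, a strength $\alpha>0$ and a stopping probability $\theta\in[0,1]$. After each transition, we stop with probability $\theta$ and collect $b(s')$. The corresponding action values and Bellman operator are
$$Q_\nu(s,a)=R(s,a)+\gamma T_a\big((1-\theta)\nu+\theta b\big)(s),$$
$$F\nu(s)=\max_{p}\Big\{\sum_a p(a)Q_\nu(s,a)-\Omega_s(p)-\alpha\,\mathrm{KL}(p\|\pi(\cdot|s))\Big\},\tag{2}$$
where $p$ ranges over action distributions. Explicitly,
$$F\nu(s)=(\alpha+\lambda)\log\sum_a\exp\!\Big(\frac{Q_\nu(s,a)+\lambda\log\pi_D(a|s)+\alpha\log\pi(a|s)}{\alpha+\lambda}\Big).\tag{3}$$
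The maximizer $\pi_\nu(\cdot|s)$ is proportional to the summands in (3). Substitution shows that every $p$ satisfies
$$\sum_a p(a)Q_\nu(s,a)-\Omega_s(p)-\alpha\,\mathrm{KL}(p\|\pi(\cdot|s))=F\nu(s)-(\alpha+\lambda)\,\mathrm{KL}(p\|\pi_\nu(\cdot|s)).\tag{4}$$

The operator $F$ is monotone, and $F(\nu+c)=F\nu+\gamma(1-\theta)c$ for every constant $c$. It is therefore a contraction. We denote its fixed point by $\nu^\star$.

Call $\nu$ a *subsolution* if its residual $\rho=F\nu-\nu$ is nonnegative. Iterating $F$ shows that a subsolution satisfies
$$\nu\le F\nu\le\nu^\star,\qquad \theta\,\|\nu^\star-\nu\|\le\|\rho\|.\tag{5}$$
Likewise, $F\nu\le\nu$ implies $\nu^\star\le\nu$. By monotonicity, the maximum of two subsolutions is a subsolution.

**Illustrative example** Tuning $\alpha$ alone cannot remove the single-sample bias. Consider one choice between a sure terminal payoff of $0.9$ and a fair lottery over payoffs $0$ and $1$, with $\pi$ uniform. The single-sample equation weights these actions in the ratio $e^{0.9/\alpha}$ to $(1+e^{1/\alpha})/2$. The inferior lottery receives probability above $1/3$ for every $\alpha$, and this probability tends to one as $\alpha\to0$.

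### 3.2 REMOVING THE DOUBLE-SAMPLING BIAS

We store the current estimate in the weights and apply the single-sample equation only to the correction. Given $\nu$ with residual $\rho$, put
$$k(s,a)=\pi_\nu(a|s)\,e^{\rho(s)/\alpha},\qquad P_a=\gamma(1-\theta)T_a,\qquad Px(s)=\sum_a\pi_\nu(a|s)P_ax(s).$$
When $\lambda=0$, these weights are $\pi(a|s)\exp((Q_\nu(s,a)-\nu(s))/\alpha)$, and the exact correction $x=\nu^\star-\nu$ solves
$$\sum_a k(s,a)\exp\big((P_ax(s)-x(s))/\alpha\big)=1.$$
Replace $P_ax(s)$ by the value of $x$ at a random successor, taken to be zero on termination, and average outside the exponential. In the variable $y=e^{x/\alpha}-1$, the resulting equation is linear:
$$1+y=e^{\rho/\alpha}\,(1+Py).\tag{6}$$
We use (6) for every $\lambda\ge0$.

**Lemma 1** (Lower and upper corrections)**.**

*(a) If $x\le\rho+Px$, then $\nu+x$ is a subsolution.*

*(b) If $y\ge0$ and $1+y\ge e^{\rho/\alpha}(1+Py)$, then $\nu^\star\le\nu+\alpha\log(1+y)$.*

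*(Proof in Appendix A.)*

Part (b) says that the single-sample solution is optimistic. Part (a) lets us turn it into a valid lower bound.

**Theorem 1** (Quadratic removal of the bias)**.** *Let $\nu$ be a subsolution with $\omega=\|\nu^\star-\nu\|<\alpha$. Then (6) has a unique solution $y$, and $y\ge0$. The vector*
$$\nu^+=\nu+\frac{\alpha\,y}{1+\|y\|}\tag{7}$$
*is a subsolution, and*
$$\|\nu^\star-\nu^+\|\le\frac{\omega^2}{\alpha-\omega}.$$
*(Proof in Appendix B.)*

Starting from $\omega\le\alpha/4$, alternating (7) with recomputation of the weights therefore converges quadratically to the unbiased solution. This holds for every MDP and every horizon, including when $\theta=0$.

The radius $\alpha$ cannot be enlarged by any constant factor $C>1$. Take one state, one action, reward one, $\theta=\lambda=0$, $\nu=0$ and $\alpha=H/C$, so that $\omega=C\alpha$. For large $H$ we have $\gamma e^{C/H}>1$, and (6) has no solution with $1+y>0$.

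### 3.3 OPTIMIZATION OF THE WEIGHTS

To obtain a global algorithm, we move the reference policy to the solution of each weighted problem. Before each linear solve, we update individual states until Theorem 1 applies.

**Algorithm 1** (Reweighted DICE). Set $\theta=H^{-1/3}$, $\nu=0$ and $\pi=\pi_D$. For each epoch $j=0,\dots,\lceil\log_2(H/\epsilon)\rceil-1$, set
$$\Delta=2^{-j}H,\qquad \alpha=\theta\Delta,\qquad n=\lceil2\theta H(L+2j+2)\rceil,$$
and perform $n$ rounds of the following steps.

1. Set $b\leftarrow\nu$. Together with $\pi$, this fixes $F$ for the round.
2. While $\|F\nu-\nu\|>\alpha/n$, make one pass:
   - **Local updates.** While some state has $F\nu(s)-\nu(s)>\theta\alpha/4$, set $\nu(s)\leftarrow F\nu(s)$.
   - **DICE step.** Put $\zeta=\alpha/(9n)$. Compute $\tilde\nu$ within $\theta\zeta$ of the vector $\nu^+$ in (7), and set $\nu\leftarrow\max(\nu,\tilde\nu-2\zeta)$.
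3. Set $\pi\leftarrow\pi_\nu$.

After the last epoch, return $\nu$ and $\pi$.

**Lemma 2** (One round)**.** *Suppose that Step 2 starts from a subsolution. Then $\nu$ never decreases, it remains a subsolution, and the step ends after at most $1+\lceil\log_3n\rceil$ passes. Each DICE step takes expected time $\tilde O(m)$. (Proof in Appendix C.)*

### 3.4 ANALYSIS OF THE SUBOPTIMALITY AND THE RUNNING TIME

**Regularization loss** Each round solves a problem distorted by both the reference policy and the baseline. Both distortions telescope over an epoch.

**Lemma 3** (One epoch halves the error)**.** *Every execution of Step 2 starts from a subsolution, and $\nu\le V^*$ throughout the algorithm. Between rounds, $\nu\le\mathcal B^\pi\nu$. After $j$ epochs, $\|V^*-\nu\|\le2^{-j}H$. (Proof in Appendix D.)*

**Running time** A single round may need many local updates. However, a state can gain at most $\Delta$ during an entire epoch, and each local update gains more than $\theta^2\Delta/4$. An epoch thus costs $O(m/\theta^2)$ for local updates and $\tilde O(m\theta H)$ for linear solves. Our choice of $\theta$ balances these costs.

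**Theorem 2** (Main result)**.** *For every MDP, every $\lambda\ge0$ and every $\epsilon\in(0,1]$, Algorithm 1 returns $\nu$ and $\pi$ such that*
$$V^*-\epsilon\le\nu\le V^\pi\le V^*.$$
*The output is always correct, and the expected running time is $\tilde O(mH^{2/3})$. (Proof in Appendix E.)*

**Policy extraction** For $\lambda=0$, let $\pi'$ be a deterministic greedy policy for the final $\nu$, which takes time $O(m)$ to find. Then $\mathcal B^{\pi'}\nu\ge\mathcal B^\pi\nu\ge\nu$, so $V^{\pi'}\ge\nu$. Hence $\pi'$ is also $\epsilon$-optimal at every state.

## 4 RELATED WORK

The idea of repeatedly adjusting weights inside the DICE regularizer comes from Anonymous, whose update is a clipped regression and differs from ours. Zhan et al. (2022) avoid double sampling by retaining a minimax objective. Bas-Serrano et al. (2021) control the bias of a single-sample logistic objective through its regularization parameter. Li & Jiang (2026) discuss the same obstruction for weights that depend on the sampled successor.

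Several ingredients of Theorem 1 are classical. The exponential change of variables is that of linearly solvable MDPs (Todorov, 2006), and its optimism under stochastic dynamics is well known (Levine, 2018). Our existence argument for (6) is a discrete form of the lemma of Khas'minskii (1959). Cen et al. (2022) prove local quadratic convergence of soft policy iteration, in a neighborhood that depends on the horizon and on a state distribution. We need a neighborhood that depends on neither.

The outer loop combines policy mirror descent (Even-Dar et al., 2009; Neu et al., 2017) with geometrically increasing step sizes (Xiao, 2022). Shortening the horizon around a baseline appears in Efroni et al. (2018) and Jin et al. (2025). The local updates resemble prioritized sweeping (Moore & Atkeson, 1993) and the push method (Andersen et al., 2006). Monotone lower bounds are central to Sidford et al. (2018). The contribution here is the horizon-free estimate and the combination of these tools so that local work is paid for only once per epoch.

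The lower bounds of Goyal & Grand-Clément (2023) and Lee & Ryu (2023) do not apply, since our iterates are not confined to the span of earlier Bellman residuals. Fast linear solvers alone do not give our result: inserting them into the standard bound of $\tilde O(H)$ policy iterations still gives $\tilde O(mH)$.

## 5 CONSEQUENCES

### 5.1 OFFLINE DATA

Build the empirical MDP of $N$ transitions, using observed actions only and making states without an observed action absorbing, with reward zero. Then $m=O(N)$, and the empirical behavior policy has $L\le\log N$. Theorem 2 solves this model in expected time $\tilde O(NH^{2/3})$ for any strength $\lambda$ of behavior regularization. The solution has no double-sampling bias, however stochastic the model is.

### 5.2 AVERAGE REWARD

The standard reduction to discounting (see Wang et al., 2022), combined with value iteration, costs $\tilde O(m\sigma/\epsilon)$ when the optimal bias has span at most $\sigma$. Theorem 2 improves the exponent.

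**Corollary 1.** *Suppose that $g+h(s)=\max_a\{R(s,a)+T_ah(s)\}$ for a constant $g$ and a vector $h$ with $\max h-\min h\le\sigma$. Given $\sigma\ge1$ and $\epsilon\in(0,1]$, a policy with long-run average reward at least $g-\epsilon$ from every state can be found in expected time $\tilde O(m(\sigma/\epsilon)^{2/3})$. (Proof in Appendix F.)*

## 6 CONCLUSION AND FUTURE WORK

With suitable weights, the error of a single-sample DICE step is of second order, uniformly in the horizon. This removes the double-sampling bias and yields an $\tilde O(mH^{2/3})$ algorithm for arbitrary discounted MDPs.

We do not claim that $2/3$ is optimal, and $\tilde O(m\sqrt H)$ is a natural next target. We have not analyzed bit complexity or practical performance. Stochastic games would need another argument, since Appendix D compares all rounds with one fixed optimal occupancy.

## REFERENCES

R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. *FOCS*, 2006.

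Anonymous. Offline reinforcement learning via weighted f-divergence. Manuscript under double-blind review.

J. Bas-Serrano, S. Curi, A. Krause, and G. Neu. Logistic Q-learning. *AISTATS*, 2021.

J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, and D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. *STOC*, 2021.

S. Cen, C. Cheng, Y. Chen, Y. Wei, and Y. Chi. Fast global convergence of natural policy gradient methods with entropy regularization. *Operations Research*, 2022.

M. B. Cohen, J. Kelner, J. Peebles, R. Peng, A. Sidford, and A. Vladu. Faster algorithms for computing the stationary distribution, simulating random walks, and more. *FOCS*, 2016.

M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. *FOCS*, 2018.

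Y. Efroni, G. Dalal, B. Scherrer, and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.

E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 2009.

V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. *Operations Research*, 2023.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Truncated variance reduced value iteration. *NeurIPS*, 2024.

Y. Jin, I. Karmarkar, A. Sidford, and J. Wang. Reusing samples in variance reduction. Preprint, 2025.

R. Z. Khas'minskii. On positive solutions of the equation $\mathfrak Au+Vu=0$. *Theory of Probability and Its Applications*, 1959.

J. Lee, W. Jeon, B. Lee, J. Pineau, and K.-E. Kim. OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*, 2021.

J. Lee and E. K. Ryu. Accelerating value iteration with anchoring. *NeurIPS*, 2023.

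S. Levine. Reinforcement learning and control as probabilistic inference: Tutorial and review. Preprint, 2018.

X. Li and N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474, 2026.

A. W. Moore and C. G. Atkeson. Prioritized sweeping: Reinforcement learning with less data and less time. *Machine Learning*, 1993.

O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, and D. Schuurmans. AlgaeDICE: Policy gradient from arbitrary experience. arXiv:1912.02074, 2019.

G. Neu, A. Jonsson, and V. Gómez. A unified view of entropy-regularized Markov decision processes. Preprint, 2017.

A. Sidford, M. Wang, X. Wu, and Y. Ye. Variance reduced value iteration and faster algorithms for solving Markov decision processes. *SODA*, 2018.

E. Todorov. Linearly-solvable Markov decision problems. *NeurIPS*, 2006.

J. Wang, M. Wang, and L. F. Yang. Near sample-optimal reduction-based policy learning for average reward MDP. Preprint, 2022.

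L. Xiao. On the convergence rates of policy gradient methods. *JMLR*, 2022.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

## A PROOF OF LEMMA 1

We have $Q_{\nu+x}(s,a)=Q_\nu(s,a)+P_ax(s)$. Equations (2) and (4) therefore give
$$F(\nu+x)(s)=F\nu(s)+\max_p\Big\{\sum_ap(a)P_ax(s)-(\alpha+\lambda)\,\mathrm{KL}(p\|\pi_\nu(\cdot|s))\Big\}.$$
For a lower bound, take $p=\pi_\nu(\cdot|s)$. For an upper bound, replace $\alpha+\lambda$ by $\alpha$ and evaluate the maximum. This yields
$$\rho(s)+Px(s)\le F(\nu+x)(s)-\nu(s)\le\rho(s)+\alpha\log\sum_a\pi_\nu(a|s)e^{P_ax(s)/\alpha}.\tag{8}$$
The first inequality proves (a).

For (b), let $x=\alpha\log(1+y)$. Complete each row of $P_a$ to a probability distribution by adding a terminal outcome at which $x=y=0$. Jensen's inequality gives $e^{P_ax(s)/\alpha}\le1+P_ay(s)$. By (8) and the hypothesis,
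$$F(\nu+x)-\nu\le\rho+\alpha\log(1+Py)\le x.$$
Thus $F(\nu+x)\le\nu+x$, which implies $\nu^\star\le\nu+x$. ∎

## B PROOF OF THEOREM 1

**Existence.** Let $\beta=\omega/\alpha<1$ and $u=(I-P)^{-1}\rho/\alpha$. Since $\rho\ge0$, we have $u\ge0$. By Lemma 1(a), $\nu+\alpha u$ is a subsolution, so (5) gives $u\le\beta$.

Put $\bar y=u/(1-\beta)$. Then $1+\bar y\le1/(1-\beta)$. Using $t\ge1-e^{-t}$, we obtain
$$\bar y-P\bar y=\frac{\rho}{\alpha(1-\beta)}\ge(1-e^{-\rho/\alpha})(1+\bar y).$$
Equivalently,
$$e^{\rho/\alpha}(1+P\bar y)\le1+\bar y.\tag{9}$$

Let $G=\mathrm{diag}(e^{\rho/\alpha})P$ and $q=e^{\rho/\alpha}-1\ge0$. Equation (6) reads $y=q+Gy$, and (9) reads $q+G\bar y\le\bar y$. Every row sum of $P$ is strictly below one, so (9) also gives $G(1+\bar y)<1+\bar y$ in every coordinate. The nonnegative matrix $G$ therefore has spectral radius below one. Hence (6) has the unique solution $y=\sum_{i\ge0}G^iq$, and
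$$0\le y\le\bar y\le\frac{\beta}{1-\beta}.$$

**Subsolution.** Write $Y=\|y\|$. Equation (6) gives
$$y-Py=(1-e^{-\rho/\alpha})(1+y)\le(1+Y)\rho/\alpha.$$
So $x=\alpha y/(1+Y)$ satisfies $x\le\rho+Px$. By Lemma 1(a), $\nu^+$ is a subsolution.

**Error.** Lemma 1(b) gives $\nu^\star\le\nu+\alpha\log(1+y)\le\nu+\alpha y$. Since $Y\le\beta/(1-\beta)$, we have $Y/(1+Y)\le\beta$. Therefore
$$0\le\nu^\star-\nu^+\le\alpha y\,\frac{Y}{1+Y}\le\frac{\alpha\beta^2}{1-\beta}=\frac{\omega^2}{\alpha-\omega}.\qquad∎$$

## C PROOF OF LEMMA 2

**Local updates.** A local update turns a subsolution $\nu$ into a vector $\nu'$ with $\nu\le\nu'\le F\nu\le F\nu'$. Thus $\nu'$ is a subsolution, and $\omega=\|\nu^\star-\nu\|$ does not increase. Each update gains more than $\theta\alpha/4$ and all iterates lie below $\nu^\star$, so the loop ends. At that point $\|\rho\|\le\theta\alpha/4$, and (5) gives $\omega\le\alpha/4$. Theorem 1 therefore applies.

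**Cost of the DICE step.** The matrix $G$ of Appendix B has at most $m$ nonzero entries and can be formed in time $\tilde O(m)$. Its row sums are at most
$$e^{\theta/4}(1-\theta)\le e^{-3\theta/4}\le1-\theta/2,$$
and $\|q\|\le e^{1/4}-1<1$. The map $y\mapsto y/(1+\|y\|)$ is 2-Lipschitz. Applying Fact 1 with $\delta=\theta/2$ and $\xi=\theta/(18n)$ thus gives $\|\tilde\nu-\nu^+\|\le2\alpha\xi=\theta\zeta$ in expected time $\tilde O(m)$.

**Effect of the inexact solve.** Let $w=\tilde\nu-2\zeta$. Then
$$\nu^+-(2+\theta)\zeta\le w\le\nu^+-(2-\theta)\zeta.$$
Since $\nu^+$ is a subsolution,
$$Fw\ge F\nu^+-(1-\theta)(2+\theta)\zeta\ge\nu^+-(2-\theta)\zeta\ge w.$$
Hence $w$ and $\max(\nu,w)$ are subsolutions. By Theorem 1, the error after the DICE step is at most
$$\frac{\omega^2}{\alpha-\omega}+3\zeta\le\frac{\omega}{3}+\frac{\alpha}{3n}.$$
After $i\ge1$ passes, it is therefore at most $3^{-i}\alpha/4+\alpha/(2n)$. This is at most $\alpha/n$ once $3^i\ge n$. By (5), the residual is at most the error, so Step 2 ends. ∎

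## D PROOF OF LEMMA 3

**Monotonicity.** Initially $\nu=0\le\mathcal B^{\pi_D}0$. Suppose that a round starts with $b\le\mathcal B^\pi b$. Choosing $p=\pi(\cdot|s)$ in (2) gives $Fb\ge\mathcal B^\pi b\ge b$, so Step 2 starts from a subsolution.

By Lemma 2, every iterate $\nu$ of the round is a subsolution with $\nu\ge b$. Hence $Q_\nu(s,a)\le R(s,a)+\gamma T_a\nu(s)$. Dropping the last penalty in (2) gives
$$\nu\le F\nu\le\mathcal B^{\pi_\nu}\nu.$$
Iterating $\mathcal B^{\pi_\nu}$ yields $\nu\le V^{\pi_\nu}\le V^*$. The display also shows that Step 3 restores the invariant $\nu\le\mathcal B^\pi\nu$.

**Progress.** Fix a state $s_0$. Let $T^*$ be the transition matrix of $\pi^*$, and let $d^*$ be row $s_0$ of $(1-\gamma)(I-\gamma T^*)^{-1}$. This is a probability distribution. Since $\mathcal B^{\pi^*}\nu-\nu=(I-\gamma T^*)(V^*-\nu)$, every $\nu$ satisfies
$$\mathbb E_{d^*}[\mathcal B^{\pi^*}\nu-\nu]=\frac{V^*(s_0)-\nu(s_0)}{H}.\tag{10}$$
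Define $K(\pi)=\mathbb E_{s\sim d^*}\mathrm{KL}(\pi^*(\cdot|s)\|\pi(\cdot|s))$. We prove by induction, simultaneously for all $s_0$, that after $j$ epochs
$$V^*(s_0)-\nu(s_0)\le2^{-j}H,\qquad K(\pi)\le L+2j.$$
Both inequalities hold for $j=0$.

Let $(\nu_0,\pi_0)$ be the iterate at the start of epoch $j$, and let $(\nu_t,\pi_t)$ be the iterate after its $t$-th round. That round has baseline $\nu_{t-1}$ and reference policy $\pi_{t-1}$, and it ends with $F\nu_t\le\nu_t+\alpha/n$. Apply (4) with $p=\pi^*(\cdot|s)$ and $\nu=\nu_t$. Since $\lambda\ge0$, at every state we obtain
$$\mathcal B^{\pi^*}\nu_t-\nu_t\le\gamma\theta\,T^*(\nu_t-\nu_{t-1})+\alpha\,\mathrm{KL}(\pi^*\|\pi_{t-1})-\alpha\,\mathrm{KL}(\pi^*\|\pi_t)+\frac\alpha n.$$
Average under $d^*$ and sum over $t$. The induction hypothesis gives $0\le\nu_n-\nu_0\le V^*-\nu_0\le\Delta$. Using (10) and $\theta\Delta=\alpha$, we find
$$\frac1H\sum_{t=1}^n\big(V^*(s_0)-\nu_t(s_0)\big)+\alpha K(\pi_n)\le\theta\Delta+\alpha K(\pi_0)+\alpha\le\alpha(L+2j+2).$$
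All terms on the left are nonnegative, so $K(\pi_n)\le L+2j+2$. Also $\nu_t\le\nu_n$, and hence
$$V^*(s_0)-\nu_n(s_0)\le\frac{H\theta\Delta(L+2j+2)}{n}\le\frac\Delta2.$$
This completes the induction. ∎

## E PROOF OF THEOREM 2

By Lemma 3, the output satisfies $V^*-\epsilon\le\nu$ and $\nu\le\mathcal B^\pi\nu$. The latter implies $\nu\le V^\pi\le V^*$. It remains to bound the time.

During a pass, store all values $Q_\nu(s,a)$, the sum in (3) for each state, and a queue of the states whose residual exceeds $\theta\alpha/4$. Building these takes time $O(m)$, as does each stopping test and each execution of Steps 1 and 3.

Let $\mathrm{in}(s)$ count the pairs $(\bar s,a)$ with $T(s|\bar s,a)>0$. Changing $\nu(s)$ changes only these $\mathrm{in}(s)$ action values, and each changes one summand in (3). Residuals change only at $s$ and at the affected states $\bar s$. A local update at $s$, including maintenance of the queue, therefore costs $O(1+\mathrm{in}(s))$.

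Throughout an epoch, $\nu(s)$ is nondecreasing and lies in $[V^*(s)-\Delta,V^*(s)]$. Each local update raises it by more than $\theta\alpha/4=\theta^2\Delta/4$. Thus $s$ receives at most $4/\theta^2$ local updates over all rounds of the epoch. Since $\sum_s(1+\mathrm{in}(s))\le2m$, their total cost is $O(m/\theta^2)=O(mH^{2/3})$.

By Lemma 2, the epoch has $O(n\log(2n))$ passes, each with a further expected cost of $\tilde O(m)$. Here $n=\tilde O(\theta H)=\tilde O(H^{2/3})$. Summing over the $\lceil\log_2(H/\epsilon)\rceil$ epochs proves the bound. ∎

## F PROOF OF COROLLARY 1

Take $\lambda=0$ and $H=2\sigma/\epsilon$. Shift $h$ so that $-\sigma\le h\le0$, and put $w=gH+h$. Since $\gamma T_ah\ge T_ah$,
$$\max_a\{R(s,a)+\gamma T_aw(s)\}\ge\gamma gH+g+h(s)=w(s).$$
Hence $V^*\ge w\ge gH-\sigma$. Theorem 2, with accuracy one, returns a policy with $V^\pi\ge gH-2\sigma$ in the claimed time.

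Let $T^\pi$ and $R^\pi$ be the transition matrix and reward vector of this policy, and let $\Pi$ be the Cesàro limit of the powers of $T^\pi$. The matrix $\Pi$ is stochastic and satisfies $\Pi T^\pi=\Pi$. The vector of long-run average rewards is therefore
$$\Pi R^\pi=\Pi(I-\gamma T^\pi)V^\pi=\frac{\Pi V^\pi}{H}\ge g-\frac{2\sigma}{H}=g-\epsilon.\qquad∎$$
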